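# Limits of Surrogate Regret Bounds for Exact Equalized Odds with Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We ask how far surrogate regret bounds for equalized odds can be extended beyond disjoint protected groups. For disjoint groups, Brown [4] bounds the regret of post-processing a score by a multiple of $\varepsilon^{1/4}$, where $\varepsilon$ is the score's surrogate regret. We show that when exact equalized odds is required separately for each of $k$ binary attributes, no loss admits a bound of the form $C^k\varepsilon^{\alpha}$ with $\alpha>0$. This holds even if the attributes are fair coins, independent of each other and of the label. For such populations and strongly proper losses, the best bound valid for all $k$ has order exactly $\varepsilon^{\Theta(1/\log\log(1/\varepsilon))}$. The method behind the upper bound also gives the optimal order in the robust Chow theorem of De, Diakonikolas, Feldman and Servedio.

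## 1 Introduction

A classifier used for lending or hiring must usually answer to several sensitive attributes at once. The equalized odds criterion of Hardt et al. [8] can then be imposed in two ways. One can treat each combination of attribute values as its own group, which gives many small disjoint groups. Alternatively, one can equalize error rates across races, across genders, and so on, one attribute at a time. This gives a few large groups which overlap. The second requirement is weaker and has exponentially fewer constraints, and it is regarded as the easier one to enforce [14].

Surrogate regret bounds measure how the quality of a trained score carries over to the decisions made from it. Brown [4] gives such a bound for equalized odds over disjoint groups. If scores are trained with a strongly proper loss [1] to regret $\varepsilon$ and then post-processed, the resulting classifier is exactly fair and is within $O(\varepsilon^{1/4})$ of the best fair classifier. The constant depends on the number of groups. For the $2^k$ combinations of $k$ independent balanced attributes, with balanced labels, the bound is $O(2^{k/2}\varepsilon^{1/4})$.

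The guarantees we know for overlapping groups allow some unfairness. Yang et al. [14] prove consistency of a plug-in method whose constraints hold in the limit, with a rate depending on a bound for the Lagrange multipliers. Globus-Harris et al. [6] obtain approximate fairness from multicalibrated scores. Xian and Zhao [13] give a sensitivity bound which grows as the inverse of the fairness tolerance, and show that this is tight for attribute-blind statistical parity. These results leave open whether a bound like Brown's holds for overlapping groups.

Our aim is to show that it does not, and to find what replaces it. Throughout, equalized odds is exact, all quantities are computed on the population, and classifiers may randomize and use the attributes. Our main result (Theorem 4) concerns independent attributes whose means are multiples of a fixed $1/q$, with the same base rate for every combination of attributes. For a strongly proper loss, the worst-case regret over all numbers of attributes is

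$$\varepsilon^{\Theta(1/\log\log(1/\varepsilon))}.$$

So there is a bound that does not depend on the number of groups, but it is slower than every power of $\varepsilon$, and no other loss improves its order. If any one of the three assumptions on the population is dropped, no uniform bound exists at all.

We also find the optimal constant for each fixed attribute distribution of full support, again for equal base rates and strongly proper losses. For $k$ fair coins it is $k^{(1/2+o(1))k}$, which exceeds every polynomial in the number of attribute combinations.

Our lower bounds build on the ill-conditioned sign matrices of Håstad [9] and Alon and Vu [2]. We give a direct construction which works for arbitrary attribute means. The closest relative of our upper bound is the robust Chow theorem of De et al. [5], whose rate is $\exp(-\Omega(\log^{1/3}(1/\varepsilon)))$. That rate is too weak to match our lower bound. We use a different argument, which also closes the gap between their upper and lower bounds (Corollary 1).

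## 2 Preliminaries

We fix notation for overlapping groups and recall the surrogate bound for disjoint ones.

### 2.1 Equalized Odds for Overlapping Groups

Let $D$ be a distribution over $(X,Y,A)$ with $Y\in\{0,1\}$ and $A\in\{0,1\}^k$. A point $a\in\{0,1\}^k$ is a *cell*. The law $\nu$ of $A$ is always assumed to have full support. Its smallest mass is $\nu_{\min}$ and its mean is $\mu$. We write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm and $\|\cdot\|$ for the Euclidean norm.

Let $\eta=\Pr[Y=1\mid X,A]$ and $p=\Pr[Y=1]\in(0,1)$. We say that $D$ has *equal base rates* if $\Pr[Y=1\mid A=a]=p$ for every cell. A classifier predicts $\hat Y=1$ with probability $h(X,A)$. Its error at cost $c\in(0,1)$ is

$$\mathrm{er}^c[h]=\mathbb E[(1-c)Y(1-h)+c(1-Y)h].$$

**Definition 1** (Equalized Odds for Overlapping Groups [8, 14]). A classifier is *fair* if, for each $i$, the variables $\hat Y$ and $A_i$ are independent given $Y$.

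**Definition 2** (Post-Processing Regret). A classifier is *derived* from a score $f(X,A)$ if it is a function of $(f,A)$. We set

$$\mathrm{regret}^{\mathrm{EO},c}_D[f]=\inf_{h\text{ fair, derived from }f}\mathrm{er}^c[h]-\inf_{h\text{ fair}}\mathrm{er}^c[h].$$

A lower bound on this quantity applies to every fair post-processing method, even one that knows $D$.

### 2.2 Surrogate Losses

A *loss* is any function $\ell(y,z)\in[0,\infty]$, on any prediction space, for which

$$H(\eta)=\inf_z\,[\eta\ell(1,z)+(1-\eta)\ell(0,z)]$$

is finite on $[0,1]$. The function $H$ is concave. The surrogate regret is $\mathrm{regret}^\ell_D[f]=\mathbb E\,\ell(Y,f)-\mathbb E\,H(\eta)$.

We use one property of $\lambda$-strongly proper composite losses [1]. The inverse link turns $f$ into an estimate $\hat\eta$ with

$$\mathrm{regret}^\ell_D[f]\ \ge\ \tfrac\lambda2\,\mathbb E(\eta-\hat\eta)^2.\tag{1}$$

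The logistic and exponential losses are examples. So is the squared loss $(y-z)^2$ on $[0,1]$, for which (1) is an equality with $\lambda=2$. We quote the following result for comparison only.

**Theorem 1** (Disjoint Groups [4]). Let $\ell$ be $\lambda$-strongly proper composite. Suppose that disjoint groups $a$ have base rates $p_a$ and surrogate regrets $\varepsilon_a$, and that each score distribution is discrete, continuous, or mixed with finitely many atoms. Then the regret of equalized odds post-processing is at most

$$\Big(2p(1-p)\sum_a\frac{\sqrt{2\varepsilon_a/\lambda}}{p_a(1-p_a)}\Big)^{1/2}.$$

## 3 Regret Bounds for Overlapping Groups

We first reduce both upper and lower bounds to questions about affine functions on the cube. For $b\in\mathbb R^k$, write

$$W_b(a)=b\cdot(a-\mu),\qquad L_b(a)=1+W_b(a).$$

The functions $L_b$ are exactly the affine functions equal to $1$ at $\mu$.

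### 3.1 Reduction to Affine Functions

Assume equal base rates. For a classifier $h$, define

$$m_h(a)=\mathbb E[h\mid A=a],\qquad t_h(a)=\mathbb E[(Y-p)h\mid A=a].$$

Since $\mathbb E[A\mid Y]=\mu$, fairness means that $\mathbb E[Yh(A-\mu)]=\mathbb E[(1-Y)h(A-\mu)]=0$. Equivalently,

$$\mathbb E[m_h(A)(A-\mu)]=\mathbb E[t_h(A)(A-\mu)]=0.\tag{2}$$

Expanding the error gives

$$\mathrm{er}^c[h]=(1-c)p+(c-p)\,\mathbb E\,m_h-\mathbb E\,t_h.\tag{3}$$

For $t:\{0,1\}^k\to[-1,1]$, let $\Phi_t(b)=\mathbb E[(tL_b)_+]$, where $x_+=\max(x,0)$.

**Lemma 1** (Upper Bounds from Multipliers). Suppose that for every such $t$ there is a $b$ with $\|L_b\|_\nu\le M$ and $\Phi_t(b)\le\min\Phi_t+\rho$. If $D$ has equal base rates and $\ell$ is $\lambda$-strongly proper composite, then for all $f$ and $c$,

$$\mathrm{regret}^{\mathrm{EO},c}_D[f]\le\rho+M\delta,\qquad\text{where }\ \delta=\sqrt{\mathrm{regret}^\ell_D[f]/(2\lambda)}.$$

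**Proof.** Let $h$ be fair and put $\bar h=\mathbb E[h\mid f,A]$. Then $m_{\bar h}=m_h$. Write $t=t_{\bar h}$. Since $\hat\eta$ is a function of $f$,

$$t_h(a)-t(a)=\mathbb E[(\eta-\hat\eta)(h-\bar h)\mid A=a].$$

A variable in $[0,1]$ has conditional variance at most $1/4$. Hence Cauchy–Schwarz and (1) give $\|t_h-t\|_\nu\le\delta$.

For $s:\{0,1\}^k\to[0,1]$, consider the derived classifier $m_h+s(\bar h-m_h)$. Its two cell statistics are $m_h$ and $st$. By (2), it is fair exactly when $\mathbb E[st(A-\mu)]=0$. This constraint is met by $s=0$, so linear programming duality shows that the largest value of $\mathbb E[st]$ subject to it is

$$\min_b\max_s\mathbb E[stL_b]=\min\Phi_t.$$

For the vector $b$ in the hypothesis, (2) gives

$$\mathbb E\,t_h=\mathbb E[t_hL_b]\le\Phi_t(b)+M\delta\le\min\Phi_t+\rho+M\delta.$$

The claim follows from (3). ∎

Threshold rules suffice here if $\delta$ is doubled. In cell $a$, consider the rules accepting the top and the bottom $m_h(a)$ fraction by $\hat\eta$. With $e=\mathbb E[|\eta-\hat\eta|\mid A=a]$, the first has $t\ge t_h(a)-e$ and the second has $t\le t_h(a)+e$. Some mixture of the two is therefore within $e$ of $t_h(a)$, and it can replace $\bar h$.

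For lower bounds, say that $g:\{0,1\}^k\to\mathbb R$ *represents* $\mu$ if $\sum_a g(a)=1$ and $\sum_a g(a)\,a=\mu$.

**Lemma 2** (Lower Bounds from Hyperplanes). Let $g$ represent $\mu$, and let $S$ be a set of cells on which some $L_b$ vanishes. Choose $\kappa>0$ so that $\theta=\kappa g/\nu$ satisfies $|\theta|\le1/2$. Define $D$ by taking $A\sim\nu$, an independent uniform $X\in\{\pm1\}$, and $\eta=\frac12+\theta(A)X$.

Then $D$ has equal base rates, and every score that ignores $X$ in the cells outside $S$ has

$$\mathrm{regret}^{\mathrm{EO},1/2}_D[f]\ge\kappa/2.$$

One such score has squared-loss regret $\sum_{a\notin S}\nu(a)\theta(a)^2$. If $|\theta|\le\theta_*$ outside $S$, with $0<\theta_*\le1/4$, then for every loss $\ell$ some such score has $\mathrm{regret}^\ell_D[f]\le C_\ell\theta_*$. Here $C_\ell$ depends only on $\ell$.

**Proof.** All base rates are $1/2$. The classifier $\mathbb I(X=1)$ has $m=1/2$ and $t=\theta/2$. It satisfies (2), and $\mathbb E\,t=\kappa/2$.

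A derived classifier $h$ has $t_h=0$ outside $S$. If it is also fair, then $\mathbb E\,t_h=\mathbb E[t_hL_b]=0$. Now (3) gives the regret bound.

For the squared loss, predict $\eta$ on $S$ and $1/2$ elsewhere. For a general loss, use predictions within $\theta_*$ of optimal for these same probabilities. In a cell outside $S$, the additional regret is

$$H(\tfrac12)-\tfrac12H(\tfrac12+\theta)-\tfrac12H(\tfrac12-\theta).$$

This is $O(\theta_*)$, because the concave function $H$ is Lipschitz on $[1/4,3/4]$. ∎

### 3.2 The Optimal Constant for a Fixed Population

**Definition 3** (Condition Number). Let $K(\nu)$ be the largest value of $\|L_b\|_\nu$ over those $L_b$ that vanish on $k$ cells $a$ whose vectors $a-\mu$ are linearly independent.

Thus $K(\nu)$ is large when a hyperplane spanned by cells narrowly misses $\mu$.

**Theorem 2** (Optimal Constant). If $D$ has equal base rates and $\ell$ is $\lambda$-strongly proper composite, then for all $f$ and $c$,

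$$\mathrm{regret}^{\mathrm{EO},c}_D[f]\le K(\nu)\sqrt{\mathrm{regret}^\ell_D[f]/(2\lambda)}.$$

For every $\nu$, equality is attained for the squared loss and $p=c=1/2$, at every sufficiently small surrogate regret.

**Proof.** The hyperplanes $\{b:L_b(a)=0\}$ cut $\mathbb R^k$ into closed polyhedra, and $\Phi_t$ is affine on each. None contains a line, since the vectors $a-\mu$ span $\mathbb R^k$. So $\Phi_t$ is minimized at a vertex, where $\|L_b\|_\nu\le K(\nu)$. Apply Lemma 1 with $\rho=0$.

For equality, let $L$ attain $K=K(\nu)$, and let $S$ be the corresponding set of $k$ cells. Put $g=\nu L/K^2$ outside $S$. The vectors $a-\mu$ with $a\in S$ form a basis, so we can extend $g$ to $S$ with $\sum_a g(a)(a-\mu)=0$. Then $\sum_a g(a)=\sum_a g(a)L(a)=1$, so $g$ represents $\mu$. For every small $\kappa$, Lemma 2 gives surrogate regret $\kappa^2/K^2$ and post-processing regret at least $\kappa/2$. ∎

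### 3.3 A Lower Bound for Every Population

We next show that every $\mu$ is narrowly missed by some hyperplane spanned by cells. The scale $k^{k/2}$ is the one found in [2, 9]. Our application also requires an arbitrary $\mu$ and a representation with moderate coefficients.

**Lemma 3.** There are numbers $\tau_k=k^{-(1/2-o(1))k}$ such that the following holds for all large $k$ and all $\mu\in[0,1]^k$. There are a set $S$ of $k$ cells on which some $L_b$ vanishes, a cell $a_*\notin S$, and a function $g$ supported on $S\cup\{a_*\}$ that represents $\mu$, with

$$|g|\le4k^3,\qquad 0<g(a_*)\le\tau_k.$$

If $\mu=(\frac12,\dots,\frac12)$, then $g$ can be taken nonnegative.

**Proof.** By replacing $a_i$ with $1-a_i$ where needed, assume that all $\mu_i\ge1/2$.

Let $r$ be the power of two in $(k/(2\ln k),\,k/\ln k]$. We may assume $r\ge8$. Let $n=4r-1$, and let $G$ be the $n\times n$ zero-one matrix of inner products modulo 2 between the nonzero vectors of $\mathbb F_2^{\log_2(4r)}$. Each row and column has $2r$ ones, and two distinct columns share $r$ ones. Number the rows $1,\dots,n$ and the columns $0,\dots,n-1$. Set

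$$B=\Big\lfloor\frac{k-2r-3}{2n}\Big\rfloor,\qquad N=B(n-1),\qquad s=k-2nB-3\ge2r,\qquad\tau_k=r^{-N}.$$

Since $N=(1/2-o(1))k$, the number $\tau_k$ has the stated size.

*The cells.* Name the $k$ coordinates of $\mathbb R^k$ as follows:

- $u_0,\dots,u_N$;
- $v_{\beta,1},\dots,v_{\beta,n}$ and $z_\beta$, for each $\beta=1,\dots,B$;
- $y_1,y_2$ and $d_1,\dots,d_s$.

Split $u_0,\dots,u_{N-1}$ into $B$ blocks, and denote the members of block $\beta$ also by $u_{\beta,1},\dots,u_{\beta,n-1}$. For sets $T_1,\dots,T_s\subseteq\{0,\dots,N\}$ to be chosen below, consider the linear forms

$$
\begin{aligned}
&\text{(a)}\quad v_{\beta,i}+\textstyle\sum_{l=1}^{n-1}G_{il}u_{\beta,l}&&\text{for each }\beta,i,\\
&\text{(b)}\quad z_\beta+\textstyle\sum_iG_{i0}v_{\beta,i}&&\text{for each }\beta,\\
&\text{(c)}\quad u_{j+1}+z_\beta+\textstyle\sum_iG_{il}v_{\beta,i}&&\text{for each }j<N,\text{ where }u_j=u_{\beta,l},\\
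&\text{(d)}\quad y_e+\textstyle\sum_{\beta,i}v_{\beta,i}&&\text{for }e=1,2,\\
&\text{(e)}\quad d_e+\textstyle\sum_{j\in T_e}u_j&&\text{for }e=1,\dots,s.
\end{aligned}
$$

There are $k-1$ forms, and their coefficient vectors are cells. Let $S$ consist of these cells and the zero cell. Let $a_*$ be the unit vector of the coordinate $u_N$.

*The hyperplane.* Write $U_\beta=\sum_lu_{\beta,l}$ and $U=\sum_\beta U_\beta$. Given that the forms (a) vanish, the vanishing of (b), (c) and (d) amounts to

$$z_\beta=rU_\beta,\qquad u_{j+1}=ru_j,\qquad y_e=2rU=-\textstyle\sum_{\beta,i}v_{\beta,i}.$$

So all the forms vanish at a unique vector $w$ with $u_0=1$, and this vector has $u_j=r^j$.

Let $R$ be the contribution to $w\cdot\mu$ of the coordinates other than $d_1,\dots,d_s$. The $y$-coordinates contribute at least $2rU$ and the $v$-coordinates at least $-2rU$. Therefore

$$0<R\le r^N+(5r+1)U\le r^{N+1}.$$

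Let $\sigma_e$ be the sum of the entries of $\mu$ at $d_1,\dots,d_e$. Then $\sigma_0=0$ and $\sigma_s\ge r$, and the increments are at most $1$.

We choose the sets $T_e$ by processing $j=N,\dots,0$ in turn. Given $0<R\le r^{j+1}$, take the largest $e$ with $R-\sigma_er^j>0$. Add $j$ to $T_1,\dots,T_e$, and replace $R$ by $R-\sigma_er^j$. Since $e<s$, the new value lies in $(0,r^j]$. At the end we have

$$0<w\cdot\mu\le1.$$

For $b=w/(w\cdot\mu)$, the function $L_b(a)=w\cdot a/(w\cdot\mu)$ vanishes on $S$.

*The coefficients.* Let $M$ be the $k\times k$ matrix whose rows are the forms and $a_*$. Suppose that $\|Mx\|_\infty\le1$. Subtracting (b) from (c) and substituting (a) shows that the coordinates of $x$ satisfy

$$|u_{j+1}-ru_j|\le2r+2.$$

Since $|u_N|\le1$, downward induction gives $|u_j|\le3$ for all $j$. Then $|v_{\beta,i}|\le3k$, and $\|x\|_\infty\le3k^2$.

Hence $M$ is invertible, and $\mu=M^{\top}\gamma$ with $\|\gamma\|_1\le3k^2\|\mu\|_1\le3k^3$. Let $g$ equal $\gamma$ on the rows of $M$, and let $g(0)=1-\sum_i\gamma_i$. Then $g$ represents $\mu$ and $|g|\le4k^3$. Taking the inner product with $w$ gives $g(a_*)r^N=w\cdot\mu\in(0,1]$.

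*The balanced case.* The cells of $S$ are affinely independent and lie on a hyperplane missing $\mu$. So the vectors $a-\mu$ with $a\in S$ are linearly independent. If $\mu=(\frac12,\dots,\frac12)$, passing to the opposite cell negates $a-\mu$. Replace each cell of negative weight by its opposite, with weight $|g(a)|$, and divide all weights by $\sum_a|g(a)|\ge1$.

The new weights are nonnegative and represent $\mu$. Linear independence is preserved, so some $L_b$ vanishes on the new $S$. It also forces $a_*$ to lie outside the new $S$, since otherwise the weights would give a linear dependence. ∎

**Theorem 3** (Lower Bound for Every Population). Let $k$ be large and let $\nu$ be any full-support law on $\{0,1\}^k$.

1. There is a $D$ with attribute law $\nu$ and equal base rates such that, for every loss $\ell$, some score has
$$\mathrm{regret}^\ell_D[f]\le C_\ell\tau_k\qquad\text{and}\qquad\mathrm{regret}^{\mathrm{EO},1/2}_D[f]\ge\frac{\nu_{\min}}{32k^3}.$$
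2. We have $K(\nu)\ge\sqrt{\nu_{\min}}/\tau_k$. If $q\mu\in\mathbb Z^k$ for a positive integer $q$, then $K(\nu)\le q(k+1)^{(k+1)/2}$.

**Proof.** For the first part, combine Lemmas 2 and 3 with $\kappa=\nu_{\min}/(16k^3)$. Then $|\theta|\le1/4$ everywhere and $|\theta|\le\tau_k$ outside $S$.

For the second part, the function $L_b$ of Lemma 3 qualifies in Definition 3, by the linear independence noted in its proof. It satisfies $1=\sum_ag(a)L_b(a)=g(a_*)L_b(a_*)$. So $L_b(a_*)\ge1/\tau_k$, which gives the lower bound on $K(\nu)$.

For the upper bound, let $L$ vanish on cells $a^1,\dots,a^k$ as in Definition 3. Then $L=\Delta/\Delta(\mu)$, where $\Delta(x)$ is the determinant with rows $(1,a^1),\dots,(1,a^k),(1,x)$. The number $\Delta(\mu)$ is a nonzero multiple of $1/q$. Hadamard's inequality gives $|\Delta(a)|\le(k+1)^{(k+1)/2}$ on every cell. ∎

For $k$ fair coins, it follows that $K(\nu)=k^{(1/2+o(1))k}$. It also follows that no loss admits a bound $C^k(\mathrm{regret}^\ell_D[f])^\alpha$ with constants $C$ and $\alpha>0$.

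In this case we may take $g\ge0$, so the Bayes classifier $\mathbb I(X=1)$ is itself fair. The score overlooks only a faint signal in the single cell $a_*$. Even so, every fair classifier derived from it does no better than a coin flip.

### 3.4 Small Multipliers for Independent Attributes

We now show that nearly optimal multipliers can be bounded without reference to $k$. In this subsection, $q\ge2$ is a fixed integer and the $A_i$ are independent with means in $\{1/q,\dots,(q-1)/q\}$. Implied constants depend only on $q$.

The next lemma is an inverse Littlewood–Offord statement. Its proof combines the dissociated sets of Tao and Vu [12], the Fourier method of Halász [7], and the lattice point count of Blichfeldt [3]. Seeking a multiple of $b$ near the integer lattice follows Rudelson and Vershynin [11]. The determinant of a lattice is its covolume in its own span, and is $1$ in rank zero.

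**Lemma 4.** Let $j\ge2$ be an integer, and suppose that $\Pr[|W_b|\le1]\ge2^{-j}$. Then there are a number $\xi$ with $j^{-O(j)}\le\xi\le1/(4q)$, a lattice $\Lambda\subseteq\mathbb Z^k$, and a point $v\in\Lambda$ such that

$$\operatorname{rank}\Lambda\le qj+1,\qquad\det\Lambda\le j^{O(j)},\qquad\|\xi b-v\|\le\alpha:=\frac1{4qj}.$$

**Proof.** *Step 1: a low-dimensional space.* Choose a maximal set $J$ of indices such that the sums of the $b_i$ over distinct subsets of $J$ differ by more than $2$. Let $m=|J|$.

Given the attributes outside $J$, at most one setting of those in $J$ makes $|W_b|\le1$. So $2^{-j}\le(1-1/q)^m$, which gives $m\le qj$.

For $i\notin J$, two distinct subsets of $J\cup\{i\}$ have sums within $2$ of each other, and exactly one of them contains $i$. Therefore

$$b=Qb_J+e,\qquad Q\in\{-1,0,1\}^{k\times m},\qquad\|e\|_\infty\le2.$$

Let $E$ be the span of $e$ and the columns of $Q$. Then $\dim E\le m+1$.

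*Step 2: many multiples of $b$ are moderately close to $\mathbb Z^k$.* Let $\xi_0=1/(8q)$ and $\varphi(\xi)=\mathbb E\exp(2\pi\mathrm i\xi W_b)$. The Fejér kernel

$$\int_{-\xi_0}^{\xi_0}\Big(1-\frac{|\xi|}{\xi_0}\Big)e^{2\pi\mathrm i\xi x}\,d\xi=\xi_0\Big(\frac{\sin\pi\xi_0x}{\pi\xi_0x}\Big)^2$$

is nonnegative, and is at least $\xi_0/2$ for $|x|\le1$. Hence $\int_{-\xi_0}^{\xi_0}|\varphi|\ge\xi_02^{-j-1}$. Since $\mu_i(1-\mu_i)\ge1/(2q)$, we also have

$$|\varphi(\xi)|=\prod_i\big(1-4\mu_i(1-\mu_i)\sin^2\pi\xi b_i\big)^{1/2}\le\exp\big(-4\operatorname{dist}(\xi b,\mathbb Z^k)^2/q\big).$$

So the set $\Xi=\{|\xi|\le\xi_0:\operatorname{dist}(\xi b,\mathbb Z^k)\le\sqrt{qj}\}$ has measure at least

$$\xi_0(2^{-j-1}-2e^{-4j})\ge\xi_02^{-j-2}.$$

*Step 3: many multiples are very close.* Let $\{\xi b_J\}$ be the vector of fractional parts, and put $y(\xi)=Q\{\xi b_J\}+\xi e$. Then $y(\xi)\in E$ and $\xi b-y(\xi)\in\mathbb Z^k\cap E$.

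Divide $[0,1)^m$ into $(4m)^m$ cubes of side $1/(4m)$, using a single class if $m=0$. Suppose that $\xi,\xi'\in\Xi$ have fractional parts in the same cube. Then

$$\|y(\xi)-y(\xi')\|_\infty\le\tfrac14+4\xi_0\le\tfrac12.$$

The origin is therefore a nearest integer point to this difference, and

$$\|y(\xi)-y(\xi')\|=\operatorname{dist}((\xi-\xi')b,\mathbb Z^k)\le2\sqrt{qj}.$$

By the volume bound for covering numbers, a subset of $E$ of this diameter splits into at most $(1+8\sqrt{qj}/\alpha)^{m+1}$ pieces of diameter at most $\alpha$. In total, $\Xi$ splits into $j^{O(j)}$ measurable classes, on each of which $y$ varies by at most $\alpha$.

Take the class of largest measure and subtract one of its members. The result lies in

$$\Xi'=\{|\xi|\le2\xi_0:\operatorname{dist}(\xi b,\mathbb Z^k\cap E)\le\alpha\}.$$

So $\Xi'$ has measure $\omega\ge j^{-O(j)}$. Being closed and symmetric, it contains some $\xi\ge\omega/2$. Fix this $\xi$, and choose $v\in\mathbb Z^k\cap E$ within $\alpha$ of $\xi b$.

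*Step 4: the determinant.* Let $\mathcal N$ be the set of points of $\mathbb Z^k\cap E$ within $\alpha$ of the segment from $-2\xi_0b$ to $2\xi_0b$. Let $\Lambda$ be the lattice they generate. It contains $v$ and has rank $d\le m+1$. We may assume $d\ge1$, and hence $b\ne0$.

Each point of $\mathcal N$ accounts for a subset of $\Xi'$ of measure at most $2\alpha/\|b\|$. So $|\mathcal N|\ge\omega\|b\|$. By symmetry, $|\mathcal N|\ge2d+1$ as well.

Triangulate the convex hull of $\mathcal N$ using every point as a vertex. There are at least $|\mathcal N|-d\ge|\mathcal N|/2$ simplices, each of volume at least $\det\Lambda/d!$.

On the other hand, the span of $\Lambda$ has an orthonormal basis with $d-1$ vectors orthogonal to $b$. Points of $\mathcal N$ have coordinates of size at most $1$ along these vectors, and at most $\|b\|+1$ along the last one. The hull thus has volume at most $2^d(\|b\|+1)$. Comparing the two estimates,

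$$\det\Lambda\le2^{d+1}d!\,\frac{\|b\|+1}{|\mathcal N|}\le2^{d+1}d!\,(\omega^{-1}+1)\le j^{O(j)}.\qquad∎$$

The classical way to bound threshold weights is to move to a vertex of a polyhedron and apply Cramer's rule [10]. Lemma 4 lets us do this in dimension $O(j)$, whatever the value of $k$.

**Lemma 5** (Weight Reduction). There are constants $C\ge1$ and $j_0$, depending only on $q$, with the following property. Let $j\ge j_0$ be an integer, let $t:\{0,1\}^k\to[-1,1]$, and suppose that $\Pr[|W_b|\le1]\ge2^{-j}$. Then there are a vector $b'$ and a set $T$ of cells such that:

1. $\|b'\|\le j^{Cj}$ and $\Pr[A\notin T]\le e^{-j^2}$;
2. at each cell of $T$, either $W_{b'}=W_b$, or the two have the same sign and both have absolute value at least $3$;
3. $\mathbb E[\mathbb I_T\,(tL_{b'})_+]\le\mathbb E[\mathbb I_T\,(tL_b)_+]$.

**Proof.** Take $\xi$, $\Lambda$ and $v$ from Lemma 4. Let $F$ be the span of $\Lambda$, let $d=\dim F$, and let $\Pi$ be the orthogonal projection onto $F$. Put $u=\xi b-v$ and $Z(a)=q(a-\mu)\in\mathbb Z^k$. Define

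$$T=\{a:|u\cdot Z(a)|\le\tfrac14,\ \|\Pi Z(a)\|\le R\},\qquad R=qj\sqrt d.$$

Hoeffding's inequality gives $\Pr[|x\cdot Z|>qj\|x\|]\le2e^{-2j^2}$ for every $x$. Apply this to $u$ and to an orthonormal basis of $F$. For large $j$ we obtain

$$\Pr[A\notin T]\le2(d+1)e^{-2j^2}\le e^{-j^2}.$$

If $d=0$, then $\|b\|\le1/\xi$ and we take $b'=b$. Otherwise, let $P$ be the polyhedron of those $y\in F$ which satisfy, for every $a\in T$,

$$
\begin{cases}
y\cdot Z(a)=0&\text{if }v\cdot Z(a)=0,\\
y\cdot Z(a)\ge1&\text{if }v\cdot Z(a)>0,\\
y\cdot Z(a)\le-1&\text{if }v\cdot Z(a)<0.
\end{cases}
$$

Since $v\cdot Z(a)$ is an integer, $v\in P$. For $y\in P$, set $b_y=(u+y)/\xi$. Then $b_v=b$ and

$$q\xi\,W_{b_y}=u\cdot Z+y\cdot Z.$$

As $q\xi\le1/4$, every $b_y$ has property 2. In particular, for $a\in T$ the sign of $L_{b_y}(a)$ does not depend on $y\in P$. So the function $y\mapsto\mathbb E[\mathbb I_T(tL_{b_y})_+]$ is affine and nonnegative on $P$. It attains its minimum on the whole of some minimal face, and every point of that face gives property 3.

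It remains to find a short point in this face. A minimal face is an affine subspace of $F$, obtained by making some of the constraints equalities. Keep a maximal independent set of these equations. If there are fewer than $d$, complete them with equations of the form $y_i=0$. This determines a point $y$ of the face by $d$ equations, independent on $F$, of the form

$$y\cdot z_l=\sigma_l,\qquad z_l\in\mathbb Z^k,\quad\|\Pi z_l\|\le R,\quad|\sigma_l|\le1.$$

Let $\Gamma$ be the matrix of this system in orthonormal coordinates on $F$. Multiplying $\Gamma$ by a basis matrix of $\Lambda$ gives a nonsingular integer matrix, so $|\det\Gamma|\ge1/\det\Lambda$. By Hadamard's inequality, every cofactor of $\Gamma$ has size at most $R^{d-1}$. Cramer's rule now gives

$$\|y\|\le d^2R^{d-1}\det\Lambda\le j^{O(j)}.$$

Take $b'=b_y$. Then $\|b'\|\le(1+\|y\|)/\xi\le j^{O(j)}$. ∎

### 3.5 The Optimal Bound for Any Number of Attributes

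We can now state the main result.

**Theorem 4** (Optimal Regret Transfer). Fix an integer $q\ge2$ and a sequence $\mu_1,\mu_2,\ldots$ in $\{1/q,\dots,(q-1)/q\}$. Let $\Psi_\ell(\varepsilon)$ be the supremum of $\mathrm{regret}^{\mathrm{EO},c}_D[f]$ over:

- all $k$ and all costs $c$;
- all $D$ with equal base rates and independent attributes of means $\mu_1,\dots,\mu_k$;
- all scores with $\mathrm{regret}^\ell_D[f]\le\varepsilon$.

There are constants $c_q,C_q>0$ such that, for every strongly proper composite loss $\ell$ and all $\varepsilon$ small enough in terms of $q$ and $\ell$,

$$\varepsilon^{C_q/\ln\ln(1/\varepsilon)}\ \le\ \Psi_\ell(\varepsilon)\ \le\ \varepsilon^{c_q/\ln\ln(1/\varepsilon)}.$$

The lower bound holds for every loss, and already for $p=c=1/2$.

**Proof.** For the lower bound, take $k=\lceil3\ln(1/\varepsilon)/\ln\ln(1/\varepsilon)\rceil$. Then $C_\ell\tau_k=\varepsilon^{3/2-o(1)}\le\varepsilon$. Since $\nu_{\min}\ge q^{-k}$, Theorem 3 gives $\Psi_\ell(\varepsilon)\ge q^{-k}/(32k^3)$, which has the required form.

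For the upper bound, fix $t$ and $j\ge j_0$, and let $b$ minimize $\Phi_t$. Let $s\ge1$ be the least number with $\Pr[|W_b|\le s]\ge2^{-j}$. We claim that

$$\Phi_t(b/s)\le\Phi_t(b)+2\cdot2^{-j}.$$

This is trivial if $s=1$, so suppose $s>1$. Where $|W_b|\ge s$, the value $L_{b/s}$ lies between $0$ and $L_b$, so the integrand does not increase. The remaining cells have probability below $2^{-j}$, and $|L_{b/s}|\le2$ on them. This proves the claim.

Apply Lemma 5 to $b/s$ to obtain $b'$ and $T$. By independence, $\|L_{b'}\|_\nu\le1+j^{Cj}$. By Cauchy–Schwarz, the cells outside $T$ contribute at most $e^{-j^2/2}(1+j^{Cj})$ to $\Phi_t(b')$. This is at most $2^{-j}$ for large $j$, so $\Phi_t(b')\le\min\Phi_t+3\cdot2^{-j}$. Lemma 1 yields

$$\Psi_\ell(\varepsilon)\le3\cdot2^{-j}+(1+j^{Cj})\sqrt{\varepsilon/(2\lambda)}.$$

Choose $j=\lfloor\ln(1/\varepsilon)/(4C\ln\ln(1/\varepsilon))\rfloor$. Then $j^{Cj}\le\varepsilon^{-1/4}$, and the bound follows. ∎

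None of the three assumptions on the population can simply be removed.

**Theorem 5** (Necessity of the Assumptions). For every loss and every $\varepsilon>0$, each of the following classes contains a distribution with a score of surrogate regret at most $\varepsilon$ and post-processing regret at least $1/40$:

1. two independent attributes with arbitrary means and equal base rates, at $c=1/2$;
2. any number of possibly dependent attributes with means $1/2$ and equal base rates, at $c=1/2$;
3. two independent attributes with means $1/2$ and arbitrary base rates, at $c=3/4$.

**Proof.** Let $\gamma>0$ be small.

(1) Take $\mu=(\frac12+\gamma,\frac12)$. It is represented by $g(00)=\frac12-\gamma$, $g(11)=\frac12$, $g(10)=\gamma$ and $g(01)=0$. The function $(a_1-a_2)/\gamma$ equals $1$ at $\mu$ and vanishes on $S=\{00,11\}$. Lemma 2 applies with $\kappa=1/4$ and $\theta_*=\gamma$, and gives regret at least $1/8$.

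(2) Take the nonnegative $g$ of Lemma 3. Average $g$, the point mass at $a_*$, and the uniform law. Let $\nu$ be the result after symmetrizing under $a\mapsto\mathbf 1-a$. Then all means are $1/2$, and we have $\nu\ge g/6$ and $\nu(a_*)\ge1/6$. Lemma 2 applies with $\kappa=1/12$ and $\theta_*=\tau_k$, and gives regret at least $1/24$. Let $k$ grow.

(3) Give the cells $00,11,10,01$ the base rates $\frac12,\frac12,\frac12+\gamma,\frac12-\gamma$, so that $p=1/2$. Let $\nu_y$ be the law of $A$ given $Y=y$, and let $\sigma(a)=(-1)^{a_1+a_2}$. Let $X$ be a bit with

$$\Pr[X=1\mid a,Y=1]=\frac58+\frac{3\sigma(a)}{32\nu_1(a)},\qquad\Pr[X=1\mid a,Y=0]=\frac18-\frac{\sigma(a)}{32\nu_0(a)}.$$

These probabilities are $1$ and $0$ in the cells $00$ and $11$. Both are $\frac14+O(\gamma)$ in the other two cells. Since $\sigma$ sums to zero over each protected group, the classifier $h=X$ has true positive rate $5/8$ and false positive rate $1/8$ in every group. It is fair, and its error is $3/32$.

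In the cells $10$ and $01$ we have $\eta=\frac12+O(\gamma)$. As in Lemma 2, some score ignoring $X$ in these cells has surrogate regret $O(\gamma)$. Consider a fair classifier derived from it, with acceptance rates $m_1$ and $m_2$ in these cells. Comparing the groups $A_1=1$ and $A_2=1$ gives

$$
\begin{aligned}
(1+2\gamma)(m_1-\mathrm{TPR})&=(1-2\gamma)(m_2-\mathrm{TPR}),\\
(1-2\gamma)(m_1-\mathrm{FPR})&=(1+2\gamma)(m_2-\mathrm{FPR}).
\end{aligned}
$$

Subtracting yields $m_1+m_2=\mathrm{TPR}+\mathrm{FPR}$. Counting the false positives in these two cells,

$$\mathrm{FPR}\ge(\tfrac14-\tfrac\gamma2)(m_1+m_2)\ge\tfrac14(\mathrm{TPR}+\mathrm{FPR})-\gamma.$$

The error is therefore $\frac18(1+3\,\mathrm{FPR}-\mathrm{TPR})\ge\frac18-\frac\gamma2$, and the regret is at least $\frac1{32}-\frac\gamma2$. ∎

### 3.6 A Consequence for Chow Parameters

The *Chow parameters* of a function $F$ on $\{\pm1\}^n$ are $\mathbb E F,\mathbb E[Fx_1],\dots,\mathbb E[Fx_n]$, under the uniform law. De et al. [5, Theorem 7] prove the statement below with the weaker bound $2^{-\Omega(\log^{1/3}(1/\varepsilon))}$. They also show that the exponent cannot be $\omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ [5, Section 7.2]. Lemma 5 attains this limit.

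**Corollary 1** (Optimal Robust Chow Theorem). Let $F:\{\pm1\}^n\to\{\pm1\}$ be a linear threshold function, and let $G:\{\pm1\}^n\to[-1,1]$. If their Chow parameters are within Euclidean distance $\varepsilon$, for $\varepsilon$ below an absolute constant, then uniformly in $n$,

$$\mathbb E|F-G|\le2^{-\Omega(\log(1/\varepsilon)/\log\log(1/\varepsilon))}.$$

**Proof.** Add a variable $x_0$, and replace $F$ and $G$ by $x_0F(x_0x)$ and $x_0G(x_0x)$. This preserves $\mathbb E|F-G|$ and turns the Chow parameters into the $n+1$ degree-one coefficients. Identify the cube with $\{0,1\}^{n+1}$ and take $q=2$. We can then write $F=\operatorname{sign}W_b$ with $W_b$ nowhere zero. Scale $b$ so that

$$\Pr[|W_b|<1]<2^{-j}\le\Pr[|W_b|\le1],$$

and apply Lemma 5 with $t=0$.

On $T$ we have $(F-G)W_{b'}=|F-G|\,|W_{b'}|$, and $|W_{b'}|\ge1$ wherever $|W_b|\ge1$. Therefore

$$
\begin{aligned}
\mathbb E|F-G|&\le2(2^{-j}+e^{-j^2})+\mathbb E[\mathbb I_T(F-G)W_{b'}]\\
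&\le2(2^{-j}+e^{-j^2})+j^{Cj}(\varepsilon+e^{-j^2/2}).
\end{aligned}
$$

The last step uses the hypothesis to bound $\mathbb E[(F-G)W_{b'}]$, and Cauchy–Schwarz on the complement of $T$. Choose $j$ as in Theorem 4. ∎

## 4 Future Directions

Our lower bounds concern exact fairness, as Theorem 1 does. Under equal base rates and a strongly proper loss, the classifier $\bar h$ in Lemma 1 loses only $O(\sqrt\varepsilon)$ in error and violates each constraint in (2) by only $O(\sqrt\varepsilon)$. It would be useful to know the worst-case regret at every tolerance between zero and $\sqrt\varepsilon$.

Theorem 5 rules out a uniform bound for unequal base rates, but we have not found the analogue of $K(\nu)$ for a given set of unequal base rates. The constant in the exponent of Theorem 4 also remains open, even for fair coins.
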